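# Code upper bounds and the chromatic number of Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract—** Let $m_1(\mathbb R^n)$ be the supremum of the upper densities of measurable subsets of $\mathbb R^n$ with no two points at distance 1, and let $A(n,\varphi)$ be the maximum size of a spherical code in $\mathbb R^n$ with minimum angle at least $\varphi$. For each fixed $\varphi\in(0,\pi/2]$ we prove
$$m_1(\mathbb R^n)\le A(n,\varphi)\,\bigl(1+1/\sin(\varphi/2)-o(1)\bigr)^{-n}.$$
With the Kabatiansky–Levenshtein bound and Davies's recent theorem that measurable and ordinary chromatic numbers agree, this gives $\chi(\mathbb R^n)\ge 2.447^n$ for large $n$. The previous base was 2.

In the same way we obtain $\chi(\mathbb R^n)\ge(3-o(1))^n/\tau_n$, where $\tau_n$ is the kissing number. Hence, if the classical lower bound on $\tau_n$ has the right exponent (which is open), then $\chi(\mathbb R^n)=(3\sqrt3/2+o(1))^n$.

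**Index Terms—** chromatic number, codes, forbidden distance, Hadwiger–Nelson problem, kissing number, spherical codes, upper bounds.

## I. DESCRIPTION OF THE METHOD

A code omits every distance below some threshold. We show that upper bounds for codes also govern sets that omit just one distance. This section states the results and explains the approach. The proofs occupy Sections II–V.

The chromatic number $\chi(\mathbb R^n)$ is the least number of colours for the points of $\mathbb R^n$ such that points at distance 1 get different colours. If the colour classes must be measurable, we write $\chi_m(\mathbb R^n)$. Since upper density is subadditive, $\chi_m(\mathbb R^n)\ge 1/m_1(\mathbb R^n)$. The number $A(n,\varphi)$ is the maximum number of unit vectors in $\mathbb R^n$ with pairwise angles at least $\varphi$, and $\tau_n:=A(n,\pi/3)$.

### A. The bounds

Theorem 1, at the end of Section V, states that for each fixed $\varphi\in(0,\pi/2]$,
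$$m_1(\mathbb R^n)\le A(n,\varphi)\Bigl(1+\frac1{\sin(\varphi/2)}-o(1)\Bigr)^{-n}.\tag{1}$$
Davies [6, Theorem 1.1] proved that $\chi(\mathbb R^n)=\chi_m(\mathbb R^n)$ for $n\ge4$. So (1) gives
$$\chi(\mathbb R^n)\ge\frac{\bigl(1+1/\sin(\varphi/2)-o(1)\bigr)^n}{A(n,\varphi)}.\tag{2}$$
This is our only use of the preprint [6]. Neither (1) nor the version of (2) for $\chi_m$ depends on it.

Kabatiansky and Levenshtein [10] showed that, for fixed $\varphi\in(0,\pi/2)$,
$$A(n,\varphi)\le\bigl((1+b)^{1+b}b^{-b}+o(1)\bigr)^n,\quad\text{where } b:=\frac{1-\sin\varphi}{2\sin\varphi}.\tag{3}$$
Take $\sin(\varphi/2)=2/3$. Then $b=0.003115\ldots$ and $(1+b)\log(1+b)-b\log b<0.0212$. Since $\frac52e^{-0.0212}>2.447$, we obtain, for all large $n$,
$$m_1(\mathbb R^n)\le2.447^{-n}\quad\text{and}\quad\chi(\mathbb R^n)\ge2.447^n.\tag{4}$$

The choice $\varphi=\pi/3$ in (2) gives
$$\chi(\mathbb R^n)\,\tau_n\ge(3-o(1))^n.\tag{5}$$
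The greedy bound of Chabauty, Shannon and Wyner (see [23]) is $A(n,\varphi)\ge(1/\sin\varphi-o(1))^n$. In particular $\tau_n\ge(2/\sqrt3-o(1))^n$, and no exponential improvement of this is known. On the other side, $\chi(\mathbb R^n)\le(3\sqrt3/2+o(1))^n$ by work of Hoffman and of Davies (see [7]). The product of these two bases is exactly 3. So (5) implies:
$$\text{if }\tau_n=\bigl(2/\sqrt3+o(1)\bigr)^n,\text{ then }\chi(\mathbb R^n)=\bigl(3\sqrt3/2+o(1)\bigr)^n.\tag{6}$$
Thus any exponentially better colouring of $\mathbb R^n$ would force exponentially better kissing configurations. We do not determine the growth rate of $\chi(\mathbb R^n)$ unconditionally. Table I lists the bounds.

| source | lower base | upper base |
|---|---|---|
| Larman and Rogers [14] | | 3 |
| Frankl and Wilson [9] | 1.207 | |
| Raigorodskii [17] | 1.239 | |
| Bachoc, Passuello and Thiery [2], for $\chi_m$ | 1.268 | |
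| Davies [6] | 2 | |
| Hoffman; Davies [7] | | 2.598… |
| this paper | 2.447 | |
| this paper, under the hypothesis in (6) | 2.598… | |

TABLE I. EXPONENTIAL BOUNDS ON $\chi(\mathbb R^n)$

### B. Outline of the proof

Suppose first that the set is a union of blocks of diameter at most 1, at mutual distances at least 1. Let $t=1/(2\sin(\varphi/2))$. By the isodiametric and Brunn–Minkowski inequalities, the $t$-neighbourhood of a block has at least $(1+2t)^n$ times the volume of the block. A point lying in several of these neighbourhoods sees a code of minimum distance 1 in a ball of radius $t$. So it lies in at most $A(n+1,\varphi)$ of them. This explains the form of (1).

A general set has no such blocks, since "being closer than 1" need not be transitive. We make up for this in three steps.

1. Distances close to 1 are extremely rare in the set (Section II).
2. Consequently, if two points of the set are generated from correlated Gaussian vectors, then in the limit the probability that they are closer than 1 is analytic in the correlation (Section III). So closeness at one correlation carries over to almost all others.
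3. We cut the set greedily into pieces and expand each piece by optimal transport (Section IV). If (1) failed, the definition of $A(n,\varphi)$ would give a typical piece exponentially many close neighbours. By step 2, many of these would crowd into one small ball, contradicting the greedy choice (Section V).

### C. Some background

Schrijver [22] strengthened Delsarte's bound for binary codes by semidefinite programming, and Bachoc and Vallentin [3] carried the method over to $A(n,\varphi)$. Such programs can also be written down with one forbidden distance. De Klerk and Pasechnik [13] did this with Schrijver's program, and [1], [2] treat spheres and Euclidean space with related programs.

Here we instead reduce the one-distance problem to the coding problem. Any bound on $A(n,\varphi)$ can then be substituted in (1). This includes the exact Delsarte exponent recently found by Salmon [21], which we have not evaluated.

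Passing from a density to a spherical code is the idea of the Bassalygo–Elias inequality and of its sphere packing versions [10], [5]. The Brunn–Minkowski inequality is applied to sets with block structure in [12]. Section II rests on the Frankl–Rödl theorem [8]. It also uses conditioning as in Raz's parallel repetition theorem [19], and the removal of correlations by revealing a few coordinates, as in [16].

## II. A GAP AROUND THE FORBIDDEN DISTANCE

From now on $n\to\infty$ along a sequence, and we pass to subsequences when convenient. Constants do not depend on $n$. "With high probability" (whp) means outside an event of probability $o(1)$. Gaussian vectors are standard.

We write $|x|$ for the usual norm, and put $\langle x,y\rangle:=x^{\mathsf T}y/n$ and $\|x\|:=|x|/\sqrt n$. Volume is normalised so that $\{x:\|x\|\le1\}$ has volume 1, and densities refer to this volume. A measurable set $F$ is *avoiding* if $\|x-y\|\ne1$ for all $x,y\in F$.

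We use the following case of the Frankl–Rödl theorem ([8]; see [11, Theorem 7]). There is a $\delta>0$ such that, if $\mathcal F$ and $\mathcal G$ are families of $2\ell$-subsets of a $4\ell$-set with
$$|\mathcal F||\mathcal G|>(1-\delta)^{\ell}\binom{4\ell}{2\ell}^2,\tag{7}$$
then each integer in $[\ell/2,3\ell/2]$ is the size of the intersection of a member of $\mathcal F$ and a member of $\mathcal G$.

**Proposition 1:** For each $C>0$ there are positive integers $q$ and $m$ with the following property. Let $\mathcal X,\mathcal Y\subseteq\{1,\dots,q\}^n$, and suppose that at least $e^{-Cn}q^{2n}$ pairs $(x,y)\in\mathcal X\times\mathcal Y$ satisfy $|x-y|^2=d$. Let $j=o(n)$ be an integer. Then, for large $n$, some pair in $\mathcal X\times\mathcal Y$ satisfies $|x-y|^2=d+mj$.

*Proof:* Choose $q$ with $e^{-24C}q^2>q^{3/2}+q$, and let $m:=2(q!)^2$. Suppose that there is a sequence of counterexamples. Let $(X,Y)$ be uniform among the pairs at squared distance $d$, and let $Z_i:=(X_i,Y_i)$. Permute the coordinates uniformly at random. All entropies $H$ are conditioned on this permutation.

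We first find coordinates that are almost independent. Split the coordinates into consecutive intervals $S,Q,U,T$, with $|S|=\lfloor n/3\rfloor$, $|Q|=p$ and $|U|=L$. Define
$$W:=(X_S,Z_Q,Y_T)\quad\text{and}\quad e(p,L):=H(Z_i\mid W)\ \text{ for } i\in U.$$
By symmetry, $e(p,L)$ does not depend on $i$. It is nonincreasing in $p$ and nondecreasing in $L$. The chain rule gives
$$H(Z_U\mid W)=\sum_{k=1}^L e(p+L-k,k).\tag{8}$$

Let $L_s:=\lfloor n/J^s\rfloor$ for $s=1,\dots,J+1$, where $J\to\infty$ so slowly that $|j|+\log n=o(L_{J+1})$. Put $p_s:=L_1+\dots+L_{s-1}$ and $e_s:=e(p_s,L_s)$. Since $0\le e_s\le2\log q$, some $s\le J$ has $e_s-e_{s+1}=o(1)$. Take $p=p_s$ and $L=L_s$. Each term of (8) with $k\ge L_{s+1}$ is at least $e_{s+1}$. Hence
$$\sum_{i\in U}H(Z_i\mid W)-H(Z_U\mid W)=o(L).\tag{9}$$

The numbers $\log q-H(X_{k+1}\mid Y,X_1,\dots,X_k)$ are nonnegative and nondecreasing in $k$, and their sum is at most $Cn$. So they are at most $3C$ for $k\le2n/3$. The same holds with $X$ and $Y$ interchanged. As $W$ contains at most $2n/3$ coordinates of each word,
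$$H(Z_i\mid W)\ge2\log q-6C\quad\text{for } i\in U.\tag{10}$$

By Markov's inequality we can fix the permutation and the value of $W$ so that (9) still holds, and so that at least half of the $Z_i$ with $i\in U$ have entropy at least $2\log q-24C$. Sort the laws of these $Z_i$ into cells whose diameters tend to 0 sufficiently slowly. Along a subsequence, this gives a fixed law $P$ with $H(P)\ge2\log q-24C$, and a set $U'\subseteq U$ of size $n'$, such that:

- each $Z_i$ with $i\in U'$ has law $P+o(1)$;
- both $|j|+\log n$ and the error in (9) are $o(n')$.

By (9) and subadditivity, $H(Z_{U'}\mid Z_{U\setminus U'})\ge n'(H(P)-o(1))$.

Let $\hat P$ be the empirical distribution (the type) of $Z_{U'}$. Its mean is $P+o(1)$, and $H(Z_{U'})\le n'\,\mathbb EH(\hat P)+O(\log n)$. Strict concavity of entropy therefore gives $\hat P=P+o(1)$ whp.

Now condition also on $Z_{U\setminus U'}$, on $\hat P$, on $|X_S-Y_S|^2$ and on $|X_T-Y_T|^2$. The last three have entropy $O(\log n)$. So for some outcome with $\hat P=P+o(1)$, the possible values of $Z_{U'}$ form a fraction $e^{-o(n')}$ of all words of type $\hat P$. Fix such an outcome.

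The support of $P$ has more than $q^{3/2}+q$ elements. By the Kővári–Sós–Turán bound it contains a set $\{a,a'\}\times\{b,b'\}$ with $a\ne a'$ and $b\ne b'$. Let $\ell$ be the integer part of $n'/2$ times the least probability of these four letters.

In a uniformly random word of type $\hat P$, select $\ell$ random positions of each of the four letters. By averaging, we can fix the set $I$ of the $4\ell$ selected positions, and the letters outside $I$, so that a fraction $e^{-o(\ell)}$ of all arrangements on $I$ are possible. Each possible arrangement gives sets $\{i\in I:x_i=a\}$ and $\{i\in I:y_i=b\}$. The resulting families $\mathcal F$ and $\mathcal G$ satisfy (7).

Let $(x,y)$ and $(x',y')$ be pairs consistent with everything we have fixed. Since $x_S=x'_S$ and $y_T=y'_T$, the coordinates outside $I$ contribute the same amount to $|x-y'|^2$ as to $|x-y|^2$. If the sets given by $x$ and $y'$ meet in $\ell+h$ elements, it follows that
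$$|x-y'|^2=d-2h(a-a')(b-b').$$
The value of $h$ that makes this $d+mj$ is an integer and is $o(\ell)$. By the Frankl–Rödl theorem it occurs, a contradiction. ∎

This implies:

**Proposition 2:** For all constants $R,C\ge1$ there is a $\gamma\in(0,1)$ such that, for large $n$ and each avoiding set $F\subseteq\{x:\|x\|\le R\}$, the pairs $(x,y)\in F\times F$ with $\bigl|\|x-y\|^2-1\bigr|\le\gamma$ have volume at most $C^{-n}$.

*Proof:* Let $\psi(d)$ be the mean of $\operatorname{vol}(F\cap(F+h))$ over all $h$ with $|h|^2=d$. So $\psi(n)=0$. We claim that if $d$ and $d'$ are $n+o(n)$ and $|d-d'|\to\infty$, then
$$\psi(d)\ge e^{-O(n)}\quad\text{implies}\quad\psi(d')\ge e^{-O(n)}.\tag{11}$$

Choose a constant $C_0>0$ with $\psi(d)/(R+2)^n\ge e^{-C_0n}$. Let $q$ and $m$ be given by Proposition 1 for $C_0+1$. Some squared distance $d_0$ occurs for at least a fraction $1/(nq^2)$ of the pairs in $\{1,\dots,q\}^{n-1}$. Since $|d-d'|\to\infty$, we can choose $\varepsilon\in[\frac1{3q},\frac1{2q}]$ so that $j:=(d'-d)/(m\varepsilon^2)$ is an integer. Consider the two grids
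$$\{(\varepsilon x,0)\}\quad\text{and}\quad\bigl\{\bigl(\varepsilon y,\sqrt{d-\varepsilon^2d_0}\,\bigr)\bigr\},\qquad x,y\in\{1,\dots,q\}^{n-1}.$$
Between these grids, the values $d_0$ and $d_0+mj$ of $|x-y|^2$ give squared distances $d$ and $d'$. Every grid point $z$ has $\|z\|\le2$.

Apply a uniformly random rotation, followed by translation over a uniformly random $h$ with $\|h\|\le R+2$. A pair at squared distance $d$ lands in $F\times F$ with probability $\psi(d)/(R+2)^n$, and similarly for $d'$. So with probability at least $e^{-O(n)}$, the grid points landing in $F$ satisfy the hypothesis of Proposition 1. In that case a pair at squared distance $d'$ lands in $F\times F$. There are at most $q^{2n}$ pairs, and (11) follows.

The volume in the proposition is at most $2^n\sup\{\psi(d):|d-n|\le\gamma n\}$. If the proposition were false, there would be a sequence with $d=n+o(n)$ and $\psi(d)\ge e^{-O(n)}$. Apply (11) from $d$ to $\max\{d,n\}+\sqrt n$, and from there to $n$. This gives $\psi(n)>0$, a contradiction. ∎

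## III. ANALYTIC CONTINUATION

Fix $R\ge1$, and let $F\subseteq\{x:\|x\|\le R\}$ be avoiding. For measures $\mu$ and $\mu'$ on $F$, define
$$N(\mu,\mu'):=(\mu\times\mu')\{(x,y):\|x-y\|<1\}.$$

A *source* is a pair $(a,\xi)$, where $a$ is a random variable and $\xi\in\mathbb R^n$ is a Gaussian vector independent of $a$. A *kernel* $K$ assigns measurably to each $(a,\xi)$ a measure on $F$ of mass at most 1 and density at most $C^n$, for some constant $C$. For $-1<\lambda<1$ define the kernel
$$K_\lambda(a,\xi):=\mathbb E_\zeta\,K\bigl(a,\lambda\xi+\sqrt{1-\lambda^2}\,\zeta\bigr),\tag{12}$$
where $\zeta$ is an independent Gaussian vector. So $K_0$ depends only on $a$.

A *coupling* of two sources is a measure on pairs $((a,\xi),(a',\xi'))$ whose marginals are at most the laws of the two sources. It may have mass less than 1.

**Proposition 3:** Let $K$ and $K'$ be kernels, and let $\Pi$ be a coupling of their sources. Along a subsequence, the functions
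$$\lambda\mapsto\int N\bigl(K_\lambda(a,\xi),K'_\lambda(a',\xi')\bigr)\,d\Pi$$
converge pointwise on $(-1,1)$ to a real analytic function.

*Proof:* Let $\sigma_{n,\lambda}$ be the distribution of $\|x-y\|^2$ under $\int K_\lambda\times K'_\lambda\,d\Pi$. It is a measure on $[0,4R^2]$ of mass at most 1.

The number $\|x-y\|^2$ is the inner product of the vectors $\Phi(x):=(\|x\|^2,1,-2x/\sqrt n)$ and $\Psi(y):=(1,\|y\|^2,y/\sqrt n)$, which have bounded length. Put $f_k:=\int\Phi^{\otimes k}dK$ and $f'_k:=\int\Psi^{\otimes k}dK'$. The $k$th moment of $\sigma_{n,\lambda}$ is
$$\int(P_\lambda f_k)^{\mathsf T}(P_\lambda f'_k)\,d\Pi,$$
where $P_\lambda$ multiplies the Hermite component of degree $j$ by $\lambda^j$. For complex $|\lambda|<1$, this operator is a contraction on vector-valued $L^2$ and depends holomorphically on $\lambda$. By Cauchy–Schwarz, the $k$th moment therefore extends holomorphically to the unit disc. There it is bounded by $C_1^k$, with $C_1$ independent of $n$.

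By Montel's theorem, along a subsequence all moments converge on the disc to holomorphic functions. For real $\lambda$, the measures $\sigma_{n,\lambda}$ then converge weakly to a measure $\sigma_\lambda$. By Proposition 2 and the density bound on kernels, there is a $\gamma>0$ such that no $\sigma_\lambda$ has mass in $(1-\gamma,1+\gamma)$. So the functions in the proposition converge to $h(\lambda):=\sigma_\lambda([0,1))$.

By the Bernstein–Walsh theorem (see [18]), there are polynomials $Q_k$ of degree at most $k$ that are within $O(e^{-\delta k})$ of 1 on $[0,1-\gamma]$ and of 0 on $[1+\gamma,4R^2]$, for some $\delta>0$. Being bounded on an interval, they have coefficients of size $e^{O(k)}$. Hence $h_k(\lambda):=\int Q_k\,d\sigma_\lambda$ extends holomorphically to the disc. Moreover, $|h_{k+1}-h_k|$ is at most $e^{O(k)}$ on the disc and is $O(e^{-\delta k})$ on $(-1,1)$.

Apply the two-constants theorem [18] in the upper and lower half-discs. The harmonic measure of the diameter tends to 1 near each point of $(-1,1)$. So each such point has a complex neighbourhood on which $|h_{k+1}-h_k|=O(e^{-\delta k/2})$. There the $h_k$ converge uniformly, and their limit is a holomorphic extension of $h$. ∎

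## IV. PIECES AND THEIR EXPANSION

Fix constants $c\in(0,1)$, $R\ge1$ and $\rho\in(0,1)$. Let $F\subseteq\{x:\|x\|\le R\}$ be avoiding, with volume $(cR)^n$.

A *$u$-ball* is a set $\{x:\|x-p\|^2\le u\}$. It is empty if $u<0$. For a measure $\mu$, let $\beta_u(\mu)$ be the supremum of the masses of $u$-balls.

### A. The pieces

Repeatedly remove from $F$ its intersection with a $\frac12$-ball, each time taking at least half of the largest possible volume. Stop when half of $F$ is gone. By averaging, each removed piece has volume between $e^{-O(n)}$ and 1. So for some $V$, the pieces with volume in $[V,2V)$ make up a fraction $\Omega(1/n)$ of $F$.

Trim these pieces to volume exactly $V$, call them $F_1,\dots,F_M$, and replace $F$ by their union. All of this union was still present when the first of them was chosen. Hence, along a subsequence and for some $r\in(0,1]$,
$$\operatorname{vol}(F\cap B)\le4V\ \text{ for each $\tfrac12$-ball }B,\qquad V=(r+o(1))^n,\qquad M=(cR/r+o(1))^n.\tag{13}$$

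We need three elementary facts. For points $x_1,\dots,x_k$ with mean $\bar x$, put $\operatorname{var}(x):=\frac1k\sum_l\|x_l-\bar x\|^2$. First, for each $y$,
$$\frac1k\sum_l\|x_l-y\|^2=\operatorname{var}(x)+\|\bar x-y\|^2.\tag{14}$$

Second, let $u'<u$. If $k$ is large in terms of $u'$ and $u$, then each measure $\mu$ of mass at most 1 satisfies
$$\mu^k\{\operatorname{var}(x)<u'\}\le k\beta_u(\mu).\tag{15}$$
Indeed, let $\bar x_l$ be the mean of $x_1,\dots,x_l$. Then $k\operatorname{var}(x)=\sum_{l<k}\frac l{l+1}\|x_{l+1}-\bar x_l\|^2$. All these squared distances exceed $u$, except on a set of measure at most $k\beta_u(\mu)$.

Third, for jointly Gaussian vectors with coordinatewise correlation $\lambda\in(0,\frac12]$, the law of large numbers gives that whp
$$\text{their joint density is at most }e^{\lambda^2n}\text{ times the product of their densities.}\tag{16}$$

Call a kernel $K$ *diffuse* if, for some constant $\varepsilon>0$, the measure $K_0(a)$ is the sum of a measure of density at most $e^{-\varepsilon n}/V$ and a remainder of expected mass $o(1)$.

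**Proposition 4:** If $K$ is diffuse, then $\mathbb E\,N(K_\lambda(a,\xi),K_\lambda(a,\xi))\to0$ for each $\lambda\in(-1,1)$.

*Proof:* Restrict $K(a,\xi)$ to the set where $K_0(a)$ has density at most $2e^{-\varepsilon n}/V$. This removes expected mass $o(1)$.

Let $u:=\frac12+\frac\varepsilon3$. By Rogers [20], a $u$-ball can be covered by $(2u)^{n/2}e^{o(n)}$ many $\frac12$-balls. So (13) gives $\beta_u(K_0(a))\le e^{-\varepsilon n/2}$.

Suppose that $\|x_l-y_{l'}\|<1$ for all $l,l'\le k$. Then $\operatorname{var}(x)+\operatorname{var}(y)<1$ by (14), so one of the two variances is less than $\frac12$. Two applications of Jensen's inequality, followed by (15), give for a suitable constant $k$
$$N(K_0(a),K_0(a))^{k^2}\le2ke^{-\varepsilon n/2}.$$
Thus the expectation in the proposition is exponentially small at $\lambda=0$. By (16) it tends to 0 for all sufficiently small $\lambda>0$. By Proposition 3, applied to any subsequence, it tends to 0 for all $\lambda\in(-1,1)$. ∎

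### B. Transport

By Brenier's theorem [4], there is a gradient $T_i$ of a convex function that maps the Gaussian law to the uniform law on $F_i$. We use McCann's change of variables formula [15, Theorem 4.4]. If such a gradient $T$ maps a positive density $f$ to a density $f'$, then almost everywhere its derivative $DT$ exists in Alexandrov's sense, is positive semidefinite, and satisfies $f=(f'\circ T)\det DT$.

Let $i$ be uniform in $\{1,\dots,M\}$, and let $\xi,\zeta_1,\dots,\zeta_k$ be Gaussian vectors, all independent. Define
$$G_l:=\rho\xi+\sqrt{1-\rho^2}\,\zeta_l,\qquad x_l:=T_i(G_l),\qquad s:=\rho r.$$
Let $\mu(i,\xi)$ be the law of $x_1$ given $(i,\xi)$, restricted to the event $\|G_1\|\le2$. This event holds whp. The density of $\mu(i,\xi)$ is at most $e^{2n}(1-\rho^2)^{-n/2}/V$, so $\mu$ is a kernel. If $\mu^\circ$ is defined in the same way with $\sqrt\rho$ in place of $\rho$, then $\mu=\mu^\circ_{\sqrt\rho}$.

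**Proposition 5:** Fix $k$ and $t>0$, and let $z:=\bar x+t\xi$. After discarding an event of probability $o(1)$, the law of $z$ given $i$ has density at most $(s+t)^{-n}e^{o(n)}$. Moreover, whp $\langle x_1,\xi\rangle\ge s-o(1)$.

*Proof:* Whp $\xi$ and all $G_l$ have norm $1+o(1)$. At such points the Gaussian law has density $e^{o(n)}$, by our normalisation of volume. Hence $\det DT_i(G_l)=(r+o(1))^n$.

Fix $i$ and the $\zeta_l$. The map $\xi\mapsto z$ is the gradient of a strongly convex function, so it maps the Gaussian law to an absolutely continuous law. Its derivative is $tI+\frac\rho k\sum_lDT_i(G_l)$. By Minkowski's determinant inequality, this has determinant at least $(t+s-o(1))^n$. The first statement follows.

For the second, take $k=1$ and fix $\theta>0$. If $\langle x_1,\xi\rangle\le s-\theta$ and $\|\xi\|=1+o(1)$, then
$$\|z\|^2\le R^2+2t(s-\theta)+t^2+o(1).$$
For large fixed $t$ this is less than $(s+t)^2-1$. By the first statement, this event has probability $o(1)$. ∎

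### C. Moving two points apart

The measures $\mu(i,\xi)$ need not be concentrated near a point, even for $\rho$ close to 1. We measure their spread as follows. Pass to a subsequence along which $\mathbb E\beta_u(\mu(i,\xi))$ converges for every $u$, which is possible by monotonicity in $u$. Define
$$v:=\inf\{u:\lim\mathbb E\beta_u(\mu(i,\xi))>0\}\quad\text{and}\quad g:=\sqrt{1-2v}.\tag{17}$$
Here $0\le v\le\frac12$, since each piece lies in a $\frac12$-ball. The number $g$ will act as the forbidden distance for the centres of $v$-balls.

Let $\Pi$ be a coupling of the source $(i,\xi)$ with a copy $(j,\xi')$. Write $\Pi(\cdot\mid i,\xi)$ for its disintegration with respect to the law of $(i,\xi)$. These measures have mass at most 1. For $0<\lambda<1$ and a new Gaussian vector $w$, define two kernels with source $((i,\xi),w)$:
$$L(i,\xi,w):=\mu\bigl(i,\lambda\xi+\sqrt{1-\lambda^2}\,w\bigr),\qquad\nu(i,\xi,w):=\int L(j,\xi',-w)\,d\Pi(j,\xi'\mid i,\xi).\tag{18}$$

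The smoothed kernels $L_\kappa$ and $\nu_\kappa$ are averages of values of $\mu$, at arguments whose overall law is at most that of $(i,\xi)$. Since $\beta_u$ is convex, $\mathbb E\beta_u(L_\kappa)$ and $\mathbb E\beta_u(\nu_\kappa)$ tend to 0 for each $u<v$.

**Proposition 6:** Suppose that $\int N(\mu(i,\xi),\mu(j,\xi'))\,d\Pi$ is bounded away from 0. Let $\theta>0$ and $u:=1-v-4s^2+\theta$. Then there are $\lambda\in(0,\theta)$ and $\kappa\in(0,1)$ such that $\mathbb E\beta_u(\nu_\kappa)$ is bounded away from 0 along a subsequence.

*Proof:* Apply Proposition 3 to $\mu^\circ$ and $\Pi$. The limit function is nonzero at $\sqrt\rho$, so its zeros are isolated. Hence there are arbitrarily small $\lambda>0$ for which $\int N(\mu_\lambda(i,\xi),\mu_\lambda(j,\xi'))\,d\Pi$ has a positive limit.

For such a $\lambda$, apply Proposition 3 to $L$, coupling $(i,\xi,w)$ with $(j,\xi',-w)$. The limit function is nonzero at 0, because $L_0=\mu_\lambda$. So there are $\kappa$ arbitrarily close to 1 for which $\mathbb EN(L_\kappa,\nu_\kappa)$ has a positive limit.

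A point $x$ drawn from $L_\kappa$ is drawn from some $\mu(i,\tilde\xi)$. Whp $\|\tilde\xi-w\|$ is as small as we wish, if $\lambda$ and $1-\kappa$ are small enough. Since $\|x\|\le R$, Proposition 5 then gives $\langle x,w\rangle\ge s-\theta/20$ whp. In the same way, a point $y$ drawn from $\nu_\kappa$ has $\langle y,-w\rangle\ge s-\theta/20$ whp. If also $\|x-y\|<1$ and $\|w\|=1+o(1)$, then
$$\|x-y-2sw\|^2\le1-4s^2+\theta/2.\tag{19}$$
So the expected $L_\kappa\times\nu_\kappa$-measure of the pairs satisfying (19) is bounded away from 0.

By Jensen's inequality, for each fixed $k$ the same holds for the tuples $(x_1,\dots,x_k,y)$, measured by $L_\kappa^k\times\nu_\kappa$, in which every pair $(x_l,y)$ satisfies (19). For $k$ large, (15) lets us require also that $\operatorname{var}(x)\ge v-\theta/2$. Then (14) shows that $y$ lies in the $u$-ball with centre $\bar x-2sw$. This centre does not depend on $y$, and the proposition follows. ∎

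As a first application, let $j=i$, and let $\xi$ and $\xi'$ be independent. Two independent uniform points of a piece have mean squared distance at most 1. By Markov's inequality and Proposition 2, the hypothesis of Proposition 6 holds. Its conclusion forces $1-v-4s^2+\theta\ge v$ for each $\theta>0$. Hence
$$g\ge2s.\tag{20}$$

## V. SPHERICAL CODES

Fix $\varphi\in(0,\pi/2]$, and let $t_0:=1/(2\sin(\varphi/2))$. So $t_0\ge1/\sqrt2$. Suppose that (1) fails. Then along some sequence, $m_1(\mathbb R^n)^{1/n}$ and $A(n,\varphi)^{1/n}$ converge, and
$$(1+2t_0)\lim m_1(\mathbb R^n)^{1/n}>\lim A(n,\varphi)^{1/n}.$$
Choose $c$ slightly below $\lim m_1(\mathbb R^n)^{1/n}$, choose $\rho$ close to 1, and choose $R$ large, so that $c':=\rho cR/(R+t_0)$ satisfies
$$c'(1+2t_0)>\lim A(n,\varphi)^{1/n}.\tag{21}$$
The right-hand side is at least $1/\sin\varphi$. Since $(1+2t_0)\sin\varphi=\sin\varphi+2\cos(\varphi/2)<3$, we have
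$$c'>\tfrac13.\tag{22}$$
By scaling and averaging over translates, there is an avoiding set of volume $(cR)^n$ in $\{x:\|x\|\le R\}$. We apply Section IV to it.

### A. The lists

Fix $t\in(0,t_0]$. An *item* is an outcome $\omega=(i,\xi,\zeta_1,\dots,\zeta_k)$. It has a *centre* $p:=\bar x$, a *site* $z:=p+t\xi$, and a measure $\mu_\omega:=\mu(i,\xi)$.

We will declare certain items good. Then $\pi_z$ denotes the law of the item, given that it is good and has site $z$. It plays the part of the list of blocks near $z$ in Subsection I-B. We write $\pi_z(i)$ for the probability that it gives to piece $i$.

**Proposition 7:** For each $\eta\in(0,1)$ there are constants $k$ and $\alpha>0$, and a set of good items with probability bounded away from 0, such that, uniformly:

(i) each good item has $\|\xi\|=1+o(1)$ and $\beta_{v-\eta}(\mu_\omega)=o(1)$, and the $(v+\eta)$-ball around its centre has $\mu_\omega$-mass at least $\alpha$;

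(ii) $\pi_z(i)\le\bigl(c'(1+t/s)\bigr)^{-n}e^{o(n)}$ for all $z$ and $i$;

(iii) if good items $\omega$ and $\omega'$ have $\|p-p'\|^2\le g^2-15R\sqrt\eta$, then $N(\mu_\omega,\mu_{\omega'})\ge\alpha^2/2$.

*Proof:* Choose $\eta'>0$ with $\sqrt{v+\eta'}+\sqrt{2\eta'}\le\sqrt{v+\eta}$. By (15) and (17), there is a $k$ such that whp $\operatorname{var}(x)\ge v-\eta'$.

By (17), there is also an $\alpha>0$ such that, with probability at least $\alpha$, some $(v+\eta')$-ball $B$ has $\mu(i,\xi)$-mass at least $\alpha$. With conditional probability at least $\alpha^k$, all $x_l$ lie in $B$. If moreover $\operatorname{var}(x)\ge v-\eta'$, then by (14) the point $p$ is within $\sqrt{2\eta'}$ of the centre of $B$. So $B$ lies in the $(v+\eta)$-ball around $p$. The other two conditions in (i) hold whp. We keep the items satisfying (i), except those discarded in Proposition 5.

Let $f_i(z)$ be the density of the event that the item is kept, has piece $i$ and has site $z$. Then $f_i\le(s+t)^{-n}e^{o(n)}/M$. All sites lie in a ball of volume $V'=(R+t+o(1))^n$. Discard the sites where $\sum_if_i(z)<1/(nV')$. This costs probability at most $1/n$. The remaining items are the good ones. Now $\pi_z(i)=f_i(z)/\sum_jf_j(z)$, and (ii) follows from (13).

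For (iii), let $\omega$ be good and let $\|e\|=1$. The points $x$ with $\|x-p\|^2\le v+\eta$ and $\langle x-p,e\rangle\ge\sqrt{2\eta}$ lie in the $(v-\eta)$-ball around $p+\sqrt{2\eta}\,e$. So they have mass $o(1)$. Hence, for each $y$ with $\|y\|\le R$, all but $o(1)$ of the mass of the $(v+\eta)$-ball around $p$ satisfies
$$\|x-y\|^2\le\|p-y\|^2+v+7R\sqrt\eta.$$
Applying this to $\omega$ and then to $\omega'$, we find that pairs $(x,y)$ of measure at least $\alpha^2-o(1)$ satisfy
$$\|x-y\|^2\le\|p-p'\|^2+2v+14R\sqrt\eta<1.\qquad∎$$

### B. The pieces are large

We next complement (20) with an upper bound on $g$. It will make the ball in Proposition 6 smaller than a $\frac12$-ball.

**Proposition 8:** $g^2<8s^2$.

*Proof:* Suppose not. Then $g/\sqrt2\ge2s$. By (22), there is a $t<g/\sqrt2$ with $c'(1+t/s)>1$. Apply Proposition 7 with this $t$, and with $\eta$ so small that
$$2(t+5\sqrt\eta)^2\le g^2-15R\sqrt\eta.\tag{23}$$

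Define a kernel $K(i,\xi)$ as the expected output of the following procedure. Complete $(i,\xi)$ to a random item $\omega$. If $\omega$ is not good, output the zero measure. Otherwise draw a *partner* $\omega'$ from $\pi_z$, where $z$ is the site of $\omega$, and output $\mu_{\omega'}$.

Given their site, $\omega$ and $\omega'$ are independent. Hence $K_0(i)$ is at most $M\sup_z\pi_z(i)$ times the uniform law on $F$, which has density $1/(MV)$. By Proposition 7(ii), $K$ is diffuse. We will contradict Proposition 4.

Let $\alpha_1>0$ be a lower bound on the probability of being good. Let $\ell$ be a constant, large in terms of $\alpha$, $\eta$ and $t$. Given $(i,\xi)$, draw $\xi_1,\dots,\xi_\ell$ independently, each with correlation $\lambda$ to $\xi$. Run the procedure independently on each $(i,\xi_l)$. By Jensen's inequality, the items $\omega_1,\dots,\omega_\ell$ are all good with probability at least $\alpha_1^\ell$, whatever $\lambda$ is.

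Choose a polynomial $Q$ with $\mathbf 1_{[0,v+\eta]}\le Q\le\mathbf 1_{[0,v+2\eta]}+\alpha/4$ on $[0,4R^2]$. As in the proof of Proposition 3, for $\|y\|\le R$ we can write
$$\int Q(\|x-y\|^2)\,d\mu(i,\xi)(x)=(P_\rho f)(i,\xi)^{\mathsf T}h(y),$$
where $f$ and $h$ are vector-valued functions bounded independently of $n$. The Hermite expansion gives
$$\mathbb E\,\bigl|(P_\rho f)(i,\xi_l)-(P_\rho f)(i,\xi_1)\bigr|^2=O\Bigl(\sup_j\rho^{2j}(1-\lambda^{2j})\Bigr).$$
This tends to 0 as $\lambda\to1$, uniformly in $n$. So we can fix $\lambda<1$ such that, with probability at least $\alpha_1^\ell/2$, the following hold for all $l$:

- the item $\omega_l$ is good;
- $t\|\xi_l-\xi\|\le\sqrt\eta/2$;
- the integrals above for $\xi_l$ and for $\xi_1$ differ by at most $\alpha/4$, for all $y$ with $\|y\|\le R$.

On this event, the $(v+2\eta)$-ball around each centre $p_l$ has $\mu_{\omega_1}$-mass at least $\alpha/2$. If $\|p_l-p_{l'}\|^2>12\eta$, then the intersection of the two balls lies in a $(v-\eta)$-ball, and so has mass $o(1)$. Hence at most $3/\alpha$ centres can be pairwise this far apart. It follows that at least $\alpha\ell/3$ centres lie within $\sqrt{12\eta}$ of one point.

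The corresponding sites lie within $4\sqrt\eta$ of one point. So the centres of the corresponding partners lie in a ball of radius $t+4\sqrt\eta+o(1)$. Among $m$ points in a $u$-ball, two have squared distance at most $2um/(m-1)$. As $\ell$ is large, two of the partners have centres at squared distance at most $2(t+5\sqrt\eta)^2$. By (23), Proposition 7(iii) applies to them.

By symmetry among the indices $l$, we conclude that
$$\mathbb EN(K_\lambda,K_\lambda)\ge\alpha_1^\ell\alpha^2/(4\ell^2).$$
This contradicts Proposition 4. ∎

### C. Application of the code bound

We can now refute (21), which proves:

**Theorem 1:** For each fixed $\varphi\in(0,\pi/2]$,
$$m_1(\mathbb R^n)\le A(n,\varphi)\Bigl(1+\frac1{\sin(\varphi/2)}-o(1)\Bigr)^{-n}.$$

*Proof:* Assume (21), and write $A:=A(n,\varphi)$. By (20), there is a $t<gt_0$ with $c'(1+t/s)>\lim A^{1/n}$. Apply Proposition 7 with this $t$, and with $\eta$ so small that $(t/t_0)^2<g^2-15R\sqrt\eta$. Then for some constant $\varepsilon\in(0,\frac12)$,
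$$2A\,\pi_z(j)\le e^{-2\varepsilon n}\quad\text{for all }z\text{ and }j.\tag{24}$$

We construct a coupling $\Pi$. Take a random item and, if it is good, let $z$ be its site. Draw $2A$ independent items from $\pi_z$. Join two of them if their vectors $\xi$ make an angle less than $\varphi$, and take a maximal matching. The unmatched items give a spherical code, so at least half of the items are matched. Pick one of the $2A$ items uniformly at random. If it is matched, output its pair $(i,\xi)$ and the pair $(j,\xi')$ of its mate.

Let $\Pi$ be the distribution of the output. Its mass is bounded away from 0, and both of its marginals are at most the law of $(i,\xi)$. Given $z$, the distribution of the two chosen items is at most $2A\,\pi_z\times\pi_z$. So (24) gives
$$\Pi(j\mid i,\xi)\le e^{-2\varepsilon n}\quad\text{for each piece }j.\tag{25}$$

Two matched items have the same site. Hence their centres satisfy
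$$\|p-p'\|=t\|\xi-\xi'\|\le t/t_0+o(1).$$
By Proposition 7(iii), $\Pi$ satisfies the hypothesis of Proposition 6.

By Proposition 8,
$$1-v-4s^2=\tfrac12+\tfrac12g^2-4s^2<\tfrac12.$$
Choose $\theta\in(0,\varepsilon)$ with $u:=1-v-4s^2+\theta<\frac12$. Proposition 6 gives $\lambda<\theta$ and $\kappa<1$ such that $\mathbb E\beta_u(\nu_\kappa)$ is bounded away from 0 along a subsequence.

Two independent, identically distributed points of a $u$-ball have mean squared distance at most $2u$. So Markov's inequality gives
$$N(\nu_\kappa,\nu_\kappa)\ge(1-2u)\beta_u(\nu_\kappa)^2.$$
Thus $\mathbb EN(\nu_\kappa,\nu_\kappa)$ does not tend to 0.

On the other hand, (18) gives
$$\nu_0(i,\xi)=\int\mu_\lambda(j,\xi')\,d\Pi(j,\xi'\mid i,\xi).$$
The measure $\mu_\lambda(j,\xi')$ is at most the conditional law of $T_j(G)$, where $G$ has correlation $\lambda\rho$ with $\xi'$. It is carried by $F_j$. By (16), it has density at most $e^{\lambda^2n}/V$, apart from a remainder of expected mass $o(1)$. The pieces are disjoint and $\lambda^2<\varepsilon$. So by (25), $\nu$ is diffuse. This contradicts Proposition 4. ∎
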